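# Beyond Local Averaging: The Minimax Calibration Error of Localized Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly localized conformal prediction (RLCP) draws a centre near the test covariate and calibrates against the score distribution around that centre. Its accuracy guarantees require many calibration points in each neighbourhood, hence a sample that is exponential in the dimension $d$. We show that this cost can be avoided. For every covariate law, localization kernel and sample size, we determine the minimax calibration error at the realized centre, up to constants that depend only on the nominal level and a bound on the score density. The error is the value of a semidefinite program, and it is attained by a marginally valid procedure with signed weights. In fixed dimension it matches the known rate of RLCP. For Gaussian covariates and a Gaussian kernel of bandwidth $h$, it is of order $(1+h^2)^{-(k+1)/2}$ whenever $d^k\ll n\ll d^{k+1}$, with no smoothness in the covariate. Nonnegative covariate-based weights need $e^{cd}$ points. For every strongly log-concave design, known or unknown, polynomially many points give coverage given the centre to any fixed accuracy. Under Hölder regularity and density bounds, they also give approximate conditional coverage and oracle length at most covariates.

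**MSC2020 subject classifications:** Primary 62G15; secondary 62C20, 62G08.

## 1 Introduction

Conformal prediction turns any score into a prediction set whose coverage is at least $1-\alpha$ on average over the covariates [1]. Informative sets cannot have this coverage at each covariate value without further assumptions [2, 3]. Localized methods aim between the two targets by favouring calibration points that resemble the test point [4]. RLCP, due to Hore and Barber [5], draws a random centre $\tilde X$ near the test covariate $X$. It then weights the calibration scores to mimic the law of the score given $\tilde X$.

Conrad, Isaev, Belomestny, Moulines and Samsonov [6] studied the set returned for a given sample and a given centre. They split its coverage and length errors into a localization bias and a calibration error. At fixed confidence, their bound has order
$$h^\beta+(nh^d)^{-1/2}. \tag{1}$$
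The second term is small only if neighbourhoods are well populated. Their experiments show how soon this fails: with at most twelve covariates, the smallest bandwidth they try makes 65–98% of the thresholds infinite.

This paper asks how many calibration points the task itself requires. We keep the random centre and the calibration error of [6], and we optimize over all procedures.

We begin with an arbitrary design and kernel. The minimax calibration error has the order of
$$\Gamma_n:=\sup\Bigl\{\mathbb E\,\bigl\|\mathbb E[u(X)\mid\tilde X]\bigr\|\ :\ \sup_x\|u(x)\|\le1,\ \ \mathbb E[u(X)u(X)^\top]\preceq I/n\Bigr\}, \tag{2}$$
where $u$ ranges over measurable maps into Euclidean spaces of any dimension. The constants do not depend on the design, the kernel, $d$ or $n$. The optimal procedure uses a weighted score distribution, as RLCP does, but allows negative weights.

We then turn to high dimension. With standard Gaussian covariates and $\tilde X=X+hZ$, $Z\sim N(0,I_d)$, the calibration size needed for a small fixed error $\epsilon$ is
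$$d^{\,2\log(1/\epsilon)/\log(1+h^2)+O(1)}. \tag{3}$$
RLCP needs $e^{cd}$ points, as do nearest-neighbour calibration and all other nonnegative covariate-based weightings. The polynomial upper bound extends to every design dominated by a strongly log-concave law. For coverage given the centre, the same exponent is attained without knowledge of the design.

Thus the calibration term in (1) is optimal in fixed dimension, while local averaging is exponentially inefficient in high dimension. The randomness of the centre makes the gain possible. Any prescribed centre is hard for some score law, but no score law is hard for many centres.

## 2 Related Work

The closest work is [6]. Min, Peng and Zou [7] obtain a rate similar to (1) for coverage averaged over the calibration sample. Both papers give upper bounds for RLCP. Ohn [8] proves fixed-dimensional minimax rates for the conditional coverage of highest-density sets. Isaev et al. [9] prove lower bounds for calibration under a single known covariate shift.

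Our guarantees differ from those for RLCP in three ways. They bound the absolute error on average over the realized centre, whereas [6] treats each centre in the support; Section 4.3 shows that polynomial sample sizes require this change. Our optimal weights use the covariate law, so the general result counts labelled observations. Finally, we retain exact marginal validity, but not the exact validity given $\tilde X$ that RLCP has on average over calibration samples.

Calibration by quantile regression on a linear space is due to Jung et al. [10] and Gibbs, Cherian and Candès [11]; Duchi [12] gives sample-conditional bounds. We use this method for unknown designs. Hu, Peale and Reingold [13] relate the distribution-specific sample complexity of a similar problem for binary outcomes to metric entropy.

Near-optimality of linear estimators is a classical theme [14]. In Gaussian noise, Juditsky and Nemirovski [15] obtain it by semidefinite programming for signal sets that include boxes, up to logarithmic factors. Our lower bound avoids such factors by combining the identity behind the van Trees inequality [16] with a tensor-power expansion borrowed from Krivine's proof of Grothendieck's inequality [17].

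Bizeul and Klartag [18] showed that Lipschitz regression under Gaussian design has polynomial sample complexity at fixed accuracy. Plateaus between integer powers of $d$ are also known for kernel regression [19]. The polynomial approximation that we use for strongly log-concave laws is not ours. It is due to Bizeul and Klartag [20]; see also [21] and [22, Theorem 40].

## 3 Calibration for a General Kernel

### 3.1 Setting and notation

**Data and conditional laws.** Let $S(x,y)$ be a real score, fixed or learned on an independent fold. We observe an i.i.d. sample $\mathcal D=\{(X_i,S_i)\}_{i\le2n}$, where $S_i=S(X_i,Y_i)$ and $n\ge2$. The test pair $(X,Y)$ is an independent copy. Put $\tau=1-\alpha$,
$$F(t\mid x)=\mathbb P\{S(X,Y)\le t\mid X=x\},\qquad \mathcal C(x,q)=\{y:S(x,y)\le q\}.$$
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(P_X)$. The symbols $C$ and $\lesssim$ involve absolute constants only.

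**K1** (Kernel). Given $(X,Y,\mathcal D)$, the centre $\tilde X$ is drawn from a Markov kernel $H(X,\cdot)$. The pair $(X,\tilde X)$ has a density $w$ with respect to $P_X\otimes\nu$, where $\nu$ is the law of $\tilde X$.

At the centre $z$, RLCP gives the $i$th score a weight proportional to $w(X_i,z)$. Define
$$Qf(z)=\int f(x)w(x,z)P_X(dx),\qquad F_z(t)=Q[F(t\mid\cdot)](z).$$
Thus $F_z$ is the CDF of the score given $\tilde X=z$.

**A1**$(\sigma)$. Each $F(\cdot\mid x)$ is continuous. If $\sigma<\infty$, it is also supported on $[0,1]$ and has a density bounded by $\sigma$.

No regularity in $x$ is assumed.

**Calibration error.** A *threshold rule* is a function $\hat q$ of $(\mathcal D,X,\tilde X)$ and of independent randomness, with values in $[-\infty,\infty]$. Its calibration error is
$$\mathcal E(\hat q)=\mathbb E\,|F_{\tilde X}(\hat q)-\tau|.$$
This is the mean of the error that [6] controls by the second term of (1). If $\hat q$ does not use $X$, then $F_{\tilde X}(\hat q)$ is the coverage of $\mathcal C(X,\hat q)$ given the realized centre and threshold.

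Call $u$ *admissible* if it satisfies the constraints in (2). The second constraint is equivalent to
$$\|\mathbb E[f(X)u(X)]\|\le\|f\|_2/\sqrt n\qquad\text{for all }f\in L^2(P_X). \tag{4}$$
It forces a unit-length feature to spread over at least $n$ directions. So $\Gamma_n$ measures how much the centre reveals about features too rich to be learned from $n$ points. A constant $u$ shows that $\Gamma_n\ge n^{-1/2}$. On finite spaces, (2) is a semidefinite program.

**Signed weights.** For a real function $b(x,z)$, define
$$A_zf=\int f(x)\,(w-b)(x,z)\,P_X(dx),$$
$$\mathrm B(b)=\sup_{\|u(\cdot)\|\le1}\int\|A_zu\|\,\nu(dz),\qquad \mathrm V(b)=\int\|b(\cdot,z)\|_2\,\nu(dz).$$
These measure bias and noise. The choice $b=w$ has no bias.

Let $\hat F_z(t)$ be $n^{-1}\sum_{i\le n}b(X_i,z)\mathbf 1\{S_i\le t\}$, clipped to $[0,1]$. For $n<i\le2n$, draw $\tilde X_i\sim H(X_i,\cdot)$ independently and set $R_i=\hat F_{\tilde X_i}(S_i)$. Let $\hat\gamma$ be the $\lceil(n+1)\tau\rceil$th smallest $R_i$, or $1$ if this rank exceeds $n$. This step is distributional conformal prediction [23]. The prediction set is $\mathcal C(X,\hat q_b)$, where
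$$\hat q_b=\sup\{t:\hat F_{\tilde X}(t)\le\hat\gamma\}. \tag{5}$$

### 3.2 Main results

**Theorem 1** (Signed localized calibration). *For every $b$ and every data law, $\mathbb P\{Y\in\mathcal C(X,\hat q_b)\}\ge1-\alpha$. Under K1 and A1$(\sigma)$,*
$$\mathcal E(\hat q_b)\lesssim\log\{2(\sigma\wedge n)\}\,\mathrm B(b)+\mathrm V(b)/\sqrt n.$$

**Theorem 2** (Minimax calibration error). *Fix $P_X$ and $H$ satisfying K1, and let $3/2\le\sigma\le\infty$. Then*
$$\alpha(1-\alpha)\,\Gamma_n\ \lesssim\ \inf_{\hat q}\ \sup\ \mathcal E(\hat q)\ \lesssim\ \log\{2(\sigma\wedge n)\}\,\Gamma_n.$$
*The infimum is over all threshold rules, and the supremum is over conditional score laws satisfying A1$(\sigma)$. The upper bound is attained by (5), with weights that depend only on $(P_X,H,n)$.*

For a bounded score density, the two bounds agree up to a constant. Under continuity alone, they agree up to $\log n$. The lower bound allows rules that are not marginally valid, so conformal validity has no further cost.

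**Proof outline.** Convex duality shows that $\inf_b\{\mathrm B(b)+\mathrm V(b)/\sqrt n\}$ lies between $\Gamma_n$ and $\sqrt2\,\Gamma_n$. A dyadic decomposition of the score axis turns the bound on $\mathrm B$ into a bound on the bias of the whole CDF.

For the lower bound, we perturb the score law by the random wave $\sin\langle W,u(x)\rangle$, where $u$ nearly attains (2) and $W$ is Gaussian. Admissibility keeps the Fisher information of the sample bounded in every direction of $W$. The nonlinear terms of the wave involve tensor powers of $u$. These are again admissible, so $\Gamma_n$ itself controls them.

### 3.3 Example: compactly supported kernels

**Proposition 3.** *Let $P_X$ be supported on $[0,1]^d$, with density $p_X\ge p_{\min}$. Let $\tilde X=X+hZ$, where $h\le1$ and $Z$ has a bounded density $\mathcal K$ supported in the unit ball. Then*
$$5^{-d/2}p_{\min}\{1\wedge(nh^d)^{-1/2}\}\le\Gamma_n\le1\wedge\bigl\{3^{d/2}\|\mathcal K\|_{L^2(\mathbb R^d)}(nh^d)^{-1/2}\bigr\}.$$

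The calibration rate in (1) therefore cannot be improved when $d$ is fixed. The constants are exponential in $d$, which leaves room for the results below.

## 4 Calibration in High Dimension

### 4.1 Setting and notation

**P1** (Design). $P_X\le K\mu$, where $\mu$ is a probability measure on $\mathbb R^d$ with density $e^{-U(x)-\|x\|^2/2}$ and $U$ is convex.

**K2** (Gaussian kernel). $\tilde X=X+hZ$, with $Z\sim N(0,I_d)$.

**A2** (Hölder regularity). $\sup_t|F(t\mid x)-F(t\mid x')|\le L_S\|x-x'\|^\beta$ on $\mathbb R^d$, where $0<\beta\le1$.

A2 is the smoothness assumption of [6]. We use it only for the conditional-coverage error
$$\mathcal E_0(\hat q)=\mathbb E\,|F(\hat q\mid X)-\tau|.$$
This error also controls length. Let $q(x)$ be the $\tau$-quantile of $F(\cdot\mid x)$, and suppose that the conditional density of $Y$ is at least $\mu_{\rm low}$ on the response space. Since the sets $\mathcal C(x,\cdot)$ are nested,
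$$\mathbb E\,\bigl||\mathcal C(X,\hat q)|-|\mathcal C(X,q(X))|\bigr|\le\mathcal E_0(\hat q)/\mu_{\rm low}. \tag{6}$$

Put $\rho=(1+h^2)^{-1/2}$. Let $\mathcal P_k$ be the polynomials of degree at most $k$, a space of dimension $D=\binom{d+k}{k}$. For an orthonormal basis $(\psi_j)$ of $\mathcal P_k$ in $L^2(P_X)$, set
$$b_k(x,z)=\sum_{j\le D}\psi_j(x)\,Q\psi_j(z).$$

### 4.2 Main results

**Theorem 4** (Polynomial calibration size). *Under P1, K2 and A1$(\sigma)$,*
$$\Gamma_n\le\sqrt K\rho^{k+1}+\sqrt{D/n},\qquad \mathcal E(\hat q_{b_k})\lesssim\sqrt K\log\{2(\sigma\wedge n)\}\,\rho^{k+1}+\sqrt{D/n}.$$
*If A2 also holds, then $\mathcal E_0(\hat q_{b_k})\le2\sqrt K L_Sh^\beta+\mathcal E(\hat q_{b_k})$.*

The bias remains of order $h^\beta$, although $\|\tilde X-X\|\approx h\sqrt d$. For $\sigma<\infty$ and any target accuracy, $h$ and $k$ can be chosen independently of $d$. A sample of size $O(d^k)$ then controls conditional coverage and, by (6), length.

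Negative weights are essential. A *local averaging rule* has the form
$$\hat q=\inf\Bigl\{t:\sum_{i\le2n}\omega_i\mathbf 1\{S_i\le t\}\ge\hat\tau\Bigr\},$$
where the probability vector $\omega$ and the level $\hat\tau$ may depend on all the covariates, the centre and independent randomness. This covers split conformal prediction, nearest-neighbour calibration, and RLCP with any kernel.

**Theorem 5** (Local averaging needs an exponential sample). *Let $P_X=N(0,I_d)$, and assume K2 with $h\le1$. There is $c>0$, depending only on $\alpha$, with the following property. If $\log(2n)\le cd$, every local averaging rule has $\mathcal E(\hat q)\ge c$ for some score law that has density in $[1/2,3/2]$ on $[0,1]$ and satisfies A2 with $L_S=1/4$. The same holds for $\mathcal E_0$.*

The weights $b_k$ use $P_X$, but the separation from local averaging does not depend on this knowledge. Let $\hat p$ minimize $\sum_{i\le n}\ell(S_i-p(X_i))$ over $p\in\mathcal P_k$, where $\ell(t)=\tau t_++\alpha(-t)_+$. Let $\hat t$ be the $\lceil(n+1)\tau\rceil$th smallest residual $S_i-\hat p(X_i)$, $n<i\le2n$, or $+\infty$ if this rank exceeds $n$. The rule $\check q=\hat p(X)+\hat t$ is split conformal, hence marginally valid for every data law. It uses neither $P_X$ nor $h$.

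**Theorem 6** (Unknown design). *Under P1, K2 and A1$(\infty)$, for every $h>0$,*
$$\mathbb E\,\bigl|\mathbb P\{Y\in\mathcal C(X,\check q)\mid\tilde X,\mathcal D\}-\tau\bigr|\le\sqrt K\rho^{k+1}+C\sqrt{D\log n/n}.$$
*Suppose also that $k\ge1$, that A2 holds, and that the score is supported on $[0,1]$ with conditional density in $[\kappa,\sigma]$, where $0<\kappa\le\sigma<\infty$. Then*
$$\mathcal E_0(\check q)\le C_{\alpha,\kappa,\sigma}\sqrt K\Bigl\{L_S(k+1)^{-\beta/2}+(CKk)^k\sqrt{D\log n/n}\Bigr\}.$$

**Proof outline.** Conditioning on $\tilde X$ shrinks the part of a function orthogonal to $\mathcal P_k$ by a factor $\rho^{k+1}$. It is therefore enough to control $D$ polynomial moments, however rough the score law is. Theorem 4 estimates these moments, and Theorem 6 makes those of the coverage error nearly vanish. Theorem 5 holds because a subexponential sample is nearly orthogonal to the test point, and so is every convex combination of its points.

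### 4.3 Example: Gaussian design

For $P_X=N(0,I_d)$, the RLCP weight $w$ is the Mehler kernel, and $b_k$ is its Hermite expansion cut at degree $k$. For instance, $b_1(x,z)=1+\rho^2\langle x,z\rangle$.

**Proposition 7.** *Let $P_X=N(0,I_d)$, assume K2, and fix $h>0$ and $k\ge0$. If $d\to\infty$, $n/d^k\to\infty$ and $n/d^{k+1}\to0$, then $\Gamma_n\to(1+h^2)^{-(k+1)/2}$.*

With Theorem 2 and $\sigma<\infty$, this gives (3). The $O(1)$ term depends only on $(\alpha,\sigma,h)$.

No such result holds at a prescribed centre $z$. The law of $X$ given $\tilde X=z$ is $N(\rho^2z,(1-\rho^2)I_d)$. It concentrates on a ball whose $P_X$-mass is exponentially small. A change of the score law on this ball alters $F_z$ by a constant, yet a subexponential sample is unlikely to contain any point of the ball.

## Appendix A. Proofs for a General Kernel

### A.1 Duality

**Lemma 8.** *Under K1, $\Gamma_n\le\inf_b\{\mathrm B(b)+\mathrm V(b)/\sqrt n\}\le\sqrt2\,\Gamma_n$.*

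*Proof.* For admissible $u$, (4) gives $\|Qu(z)\|\le\|A_zu\|+\|b(\cdot,z)\|_2/\sqrt n$. Integrating proves the first inequality.

For the second, suppose first that both spaces are finite, and write $[f,g]=\int fg\,d(P_X\otimes\nu)$. Define
$$\mathcal M=\{\langle u(x),v(z)\rangle:\|u(\cdot)\|\le1,\ \|v(\cdot)\|\le1\},\qquad \mathcal N=\{N:\max_z\|N(\cdot,z)\|_2\le n^{-1/2}\}.$$
Both sets are compact and convex; $\mathcal M$ is a projection of the positive semidefinite matrices with diagonal at most one. By the minimax theorem,
$$\inf_b\{\mathrm B(b)+\mathrm V(b)/\sqrt n\}=\inf_b\max_{M\in\mathcal M,\,N\in\mathcal N}\{[w-b,M]+[b,N]\}=\max_{M\in\mathcal M\cap\mathcal N}[w,M].$$
Take $M=\langle u,v\rangle$ in the intersection. Put $\Sigma=\mathbb E[u(X)u(X)^\top]$ and $G=(I+n\Sigma)^{1/2}$. Then $G^{-1}u$ is admissible, and
$$\|Gv(z)\|^2=\|v(z)\|^2+n\|M(\cdot,z)\|_2^2\le2.$$
Since $M=\langle G^{-1}u,Gv\rangle$, we get $[w,M]\le\sqrt2\,\Gamma_n$.

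In general, choose finite partitions of both spaces such that the cellwise average $\bar w$ is within $\eta$ of $w$ in $L^1(P_X\otimes\nu)$. The value of (2) for the resulting finite problem is at most $\Gamma_n$. For a cellwise constant $b$, the quantity $[\bar w-b,\langle u,v\rangle]$ is unchanged when $u$ and $v$ are averaged over cells. Hence $\mathrm B(b)$ exceeds its finite counterpart by at most $\eta$, while $\mathrm V(b)$ is unchanged. Let $\eta\to0$. ∎

### A.2 Proof of Theorem 1

Given the first half of the sample, $R=\hat F_{\tilde X}(S(X,Y))$ is exchangeable with the $R_i$. Thus $\mathbb P(R\le\hat\gamma)\ge\tau$, and this event implies $S(X,Y)\le\hat q_b$. For the error bound, we may assume $\mathrm V(b)<\infty$.

*Step 1: reduction to CDF estimation.* Put $\varepsilon(z)=\sup_t|\hat F_z(t)-F_z(t)|$ and $\bar\varepsilon=\int\varepsilon\,d\nu$. By (5) and continuity of $F_z$,
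$$|F_{\tilde X}(\hat q_b)-\hat\gamma|\le\varepsilon(\tilde X).$$
Condition on the first half. The variable $F_{\tilde X}(S(X,Y))$ is uniform given $\tilde X$, and it lies within $\varepsilon(\tilde X)$ of $R$. So the CDF $\Psi$ of $R$ is within $\bar\varepsilon$ of the identity on $[0,1]$, and the same holds for $\Psi^{-1}$.

Let $j=\lceil(n+1)\tau\rceil$. If $j\le n$, then $\hat\gamma$ has the law of $\Psi^{-1}(U_{(j)})$, where $U_{(j)}$ is a uniform order statistic, and
$$\mathbb E|U_{(j)}-\tau|\le\frac1{n+1}+\frac1{2\sqrt{n+2}}\le\frac1{\sqrt n}. \tag{7}$$
If $j>n$, then $|\hat\gamma-\tau|<1/(n+1)$. In both cases, $\mathcal E(\hat q_b)\le2\mathbb E\bar\varepsilon+n^{-1/2}$.

*Step 2: fluctuations.* Clipping does not increase $\varepsilon$. The unclipped estimator has mean $F_z(t)-A_zF(t\mid\cdot)$. As in [6], symmetrize and order the scores. The supremum over $t$ becomes a maximum of partial sums of independent signs multiplied by $b(X_i,z)/n$. Doob's inequality bounds the expected uniform deviation from the mean by $4\|b(\cdot,z)\|_2/\sqrt n$. Therefore
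$$\mathbb E\bar\varepsilon\le4\mathrm V(b)/\sqrt n+\mathrm B^*,\qquad \mathrm B^*:=\int\sup_t|A_zF(t\mid\cdot)|\,\nu(dz).$$

*Step 3: bias when $\sigma<\infty$.* We use the Rademacher–Menshov decomposition. Let $u^l(x)$ list the conditional probabilities of the $2^l$ dyadic intervals of level $l$ in $[0,1]$. Its entries sum to one, so $\|u^l(x)\|^2\le1\wedge\sigma2^{-l}$. Up to a null set, $[0,t]$ is a disjoint union of at most one interval from each level $l\ge1$. Hence
$$\mathrm B^*\le\sum_{l\ge1}\int\|A_zu^l\|\,\nu(dz)\le(\log_2\sigma+4)\,\mathrm B(b).$$

*Step 4: bias in general.* Define the intervals of level $l$ instead by the marginal score quantiles at multiples of $2^{-l}$. Let $J=\lceil\log_2n\rceil$. For a unit vector $e$, Jensen's inequality gives
$$\mathbb E\langle e,u^J(X)\rangle^2\le\sum_Ie_I^2\,\mathbb Eu_I^J(X)=2^{-J}\le1/n,$$
so $u^J$ is admissible. A half-line is a union of at most one interval from each level $1,\dots,J$, together with part of one interval $I$ of level $J$. This last part contributes at most
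$$Qu^J_I(z)+\|b(\cdot,z)\|_2\|u^J_I\|_2\le\|Qu^J(z)\|+\|b(\cdot,z)\|_2/\sqrt n.$$
Thus $\mathrm B^*\le J\,\mathrm B(b)+\Gamma_n+\mathrm V(b)/\sqrt n$.

Take the better of Steps 3 and 4, and use $n^{-1/2}\le\Gamma_n\le\mathrm B(b)+\mathrm V(b)/\sqrt n$. ∎

### A.3 Proof of Theorem 2

The upper bound follows from Theorem 1 and Lemma 8. We prove the lower bound.

*Step 1: a family of score laws.* For $|m|\le1/2$, let $G_m(t)=t+mt(1-t)$ on $[0,1]$. This CDF has density in $[1/2,3/2]$. Its $\tau$-quantile $\mathsf q(m)$ therefore satisfies
$$2\tau/3\le\mathsf q\le1-2\alpha/3,\qquad |\mathsf q'|=\frac{\mathsf q(1-\mathsf q)}{1+m(1-2\mathsf q)}\ge\frac{8\alpha\tau}{27}. \tag{8}$$
For a threshold $t$, let $\bar t$ be its projection on the range of $\mathsf q$. Then
$$|G_m(t)-\tau|\ge\tfrac12|\bar t-\mathsf q(m)|\ge\tfrac4{27}\alpha\tau\,|\mathsf q^{-1}(\bar t)-m|. \tag{9}$$
If $F(\cdot\mid x)=G_{\theta(x)}$, then $F_z=G_{Q\theta(z)}$. So every threshold rule yields an estimator of $Q\theta(z)$.

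*Step 2: the prior.* Choose an admissible $u$ with $\int\|Qu\|\,d\nu\ge\Gamma_n/2$. For a standard Gaussian vector $W$, put
$$\theta_W(x)=\tfrac14e^{\|u(x)\|^2/2}\sin\langle W,u(x)\rangle,\qquad m_z=Q\theta_W(z).$$
Then $|\theta_W|\le1/2$. The Gaussian characteristic function gives
$$\mathbb E\nabla_Wm_z=\tfrac14Qu(z),\qquad \mathbb E\,\theta_W(x)\theta_W(x')=\tfrac1{16}\sinh\langle u(x),u(x')\rangle.$$
Expanding the hyperbolic sine,
$$s(z)^2:=\mathbb Em_z^2=\frac1{16}\sum_{j\text{ odd}}\frac{\|Q(u^{\otimes j})(z)\|^2}{j!}.$$
Each $u^{\otimes j}$ is admissible. Indeed, its norm is at most one, and if $g_a$ are the coordinates of $u^{\otimes(j-1)}$, then (4) gives
$$\|\mathbb E[fu^{\otimes j}]\|^2=\sum_a\|\mathbb E[fg_au]\|^2\le\frac1n\sum_a\|fg_a\|_2^2\le\frac{\|f\|_2^2}{n}.$$
Consequently,
$$\int s\,d\nu\le\frac{\Gamma_n}4\sum_{j\text{ odd}}(j!)^{-1/2}\le\frac{\Gamma_n}2. \tag{10}$$

*Step 3: Bayes risk at one centre.* Fix $z$ with $Qu(z)\ne0$, and put $e=Qu(z)/\|Qu(z)\|$. Let $\hat m$ be a posterior median of $m_z$ given $\mathcal D$, and put $\Delta=\hat m-m_z$. The Bayes risk for absolute loss is $\mathcal R(z)=\mathbb E|\Delta|$. A median is within one standard deviation of the mean, so $\mathbb E\Delta^2\le2s(z)^2$.

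Differentiate the log joint density of $(W,\mathcal D)$ with respect to $W$ in the direction $e$. The derivative is
$$T=-\langle W,e\rangle+\sum_{i\le2n}\zeta_i,\qquad \zeta_i=\frac{\partial_e\theta_W(X_i)(1-2S_i)}{1+\theta_W(X_i)(1-2S_i)}.$$
Given $W$, the $\zeta_i$ are independent and centred, with $|\zeta_i|\le|\langle e,u(X_i)\rangle|\le1$. By admissibility, their variances sum to at most $2$. Hence $\mathbb E(\sum_i\zeta_i)^4\le14$, and
$$(\mathbb ET^4)^{1/2}\le(3^{1/4}+14^{1/4})^2\le11.$$
Since $\hat m$ is a bounded function of the data, integration by parts in $W$ gives $\mathbb E[\Delta T]=\mathbb E\,\partial_em_z=\|Qu(z)\|/4$. By Hölder's inequality,
$$\tfrac14\|Qu(z)\|\le(\mathbb E|\Delta|)^{1/2}(\mathbb E\Delta^2)^{1/4}(\mathbb ET^4)^{1/4}\le4\sqrt{\mathcal R(z)s(z)}.$$

*Step 4: conclusion.* Integrate over $z$, and use Cauchy–Schwarz and (10). This gives $\Gamma_n/8\le4(\frac12\Gamma_n\int\mathcal R\,d\nu)^{1/2}$, so $\int\mathcal R\,d\nu\ge\Gamma_n/512$.

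The pair $(X,\tilde X)$ and the randomness of the rule are independent of $(W,\mathcal D)$, so they cannot reduce $\mathcal R(z)$. By (9), the prior mean of $\mathcal E(\hat q)$ is at least $\alpha\tau\Gamma_n/3456$. ∎

### A.4 Proof of Proposition 3

Clearly $\Gamma_n\le1$. Take $b=w$ in Lemma 8. The centre lies in $[-1,2]^d$, so Cauchy–Schwarz gives
$$\mathrm V(w)=\int\Bigl\{\int h^{-2d}\mathcal K\bigl((z-x)/h\bigr)^2P_X(dx)\Bigr\}^{1/2}dz\le3^{d/2}h^{-d/2}\|\mathcal K\|_{L^2(\mathbb R^d)}.$$

For the lower bound, cut the cube into $m=\lceil1/h\rceil^d$ equal cells, and put $a=1\wedge\sqrt{m/n}$. On the $j$th cell, set $u(x)=a\,p_{\min}e_j/p_X(x)$, where $e_j$ is the $j$th coordinate vector. This map is admissible.

A ball of radius $h$ meets at most $5^d$ cells in positive measure. So $Qu(z)$ has at most $5^d$ nonzero entries, and its norm is at least $5^{-d/2}$ times their sum. This sum has mean $a\,p_{\min}$. ∎

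## Appendix B. Proofs in High Dimension

### B.1 Polynomial approximation

The following inequality is known [20–22]. We reproduce the argument for completeness.

**Lemma 9.** *Let $X\sim\mu$, with $\mu$ as in P1, and let $f\in L^2(\mu)$ be orthogonal to $\mathcal P_k$. Then*
$$N(s):=\mathbb E\bigl(\mathbb E[f(X)\mid X+\sqrt sZ]\bigr)^2\le(1+s)^{-k-1}\,\mathbb Ef(X)^2.$$

*Proof.* By density, assume that $f\neq0$ has polynomial growth. Gaussian convolution is injective, so $N>0$. Let $\mu_s=e^{-V_s}$ be the law of $X+\sqrt sZ$, let $g$ be the conditional expectation above, and put $\mathcal L=\Delta-\nabla V_s\cdot\nabla$. Klartag and Putterman [24, Proposition 2.3 and (32)–(33)] prove that
$$N'=-\int\|\nabla g\|^2d\mu_s=\int g\,\mathcal Lg\,d\mu_s,\qquad N''=\int\bigl\{(\mathcal Lg)^2+\langle\nabla^2V_s\nabla g,\nabla g\rangle\bigr\}\,d\mu_s.$$
Strong log-concavity gives $\nabla^2V_s\succeq I/(1+s)$. By Cauchy–Schwarz, $N''\ge N'^2/N-N'/(1+s)$. Thus $\lambda(s)=-(1+s)N'(s)/N(s)$ is nonincreasing.

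We may centre $\mu$. By Jensen's inequality, the density of $\mu_s$ is at least $e^{-\mathbb E\|X\|^2/(2s)}$ times that of $\sqrt sZ$. With an independent copy $X'$, it follows that
$$N(s)\le e^{\mathbb E\|X\|^2/(2s)}\,\mathbb E\bigl[f(X)f(X')e^{\langle X,X'\rangle/s}\bigr]=O(s^{-k-1})\quad\text{as }s\to\infty.$$
Here the Taylor terms of degree at most $k$ vanish, and the Gaussian tails of $\mu$ control the remainder. Since $\lambda$ is nonincreasing, this decay forces $\lambda\ge k+1$ everywhere. Integrate this inequality and use $N(0+)\le\mathbb Ef(X)^2$. ∎

Write $Hv(x)=\mathbb Ev(x+hZ)$, and let $\Pi$ be the projection onto $\mathcal P_k$ in $L^2(P_X)$. Under $\mu$, the operator $H$ is adjoint to conditioning on the centre. By Lemma 9, applied coordinatewise, $Hv$ is within $\rho^{k+1}$ of a polynomial map of degree at most $k$ in $L^2(\mu)$ whenever $\|v(\cdot)\|\le1$. P1 then gives
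$$\|(I-\Pi)Hv\|_2\le\sqrt K\rho^{k+1}. \tag{11}$$

We also use a standard regularization. If $f$ is $\beta$-Hölder with constant $L$, and $f_\eta(x)=\inf_{x'}\{f(x')+L\eta^{\beta-1}\|x-x'\|\}$, then
$$\operatorname{Lip}(f_\eta)\le L\eta^{\beta-1},\qquad 0\le f-f_\eta\le L\eta^\beta. \tag{12}$$

### B.2 Proofs of Theorem 4 and Proposition 7

*Proof of Theorem 4.* For $b=b_k$, we have $A_zu=Q(I-\Pi)u(z)$. If $u$ and $v$ are bounded in norm by one, (11) gives
$$\int\langle A_zu,v(z)\rangle\,\nu(dz)=\mathbb E\langle u(X),(I-\Pi)Hv(X)\rangle\le\sqrt K\rho^{k+1}.$$
So $\mathrm B(b_k)\le\sqrt K\rho^{k+1}$. Also, $\mathrm V(b_k)^2\le\sum_j\int(Q\psi_j)^2d\nu\le D$. Lemma 8 and Theorem 1 give the first two claims.

Under $\mu$, the law of $X$ given the centre is $h^{-2}$-strongly log-concave. By the Brascamp–Lieb inequality, a Lipschitz function $g$ has standard deviation at most $h\operatorname{Lip}(g)$ under this law. Apply (12) with $\eta=h$. For each $t$, the conditional standard deviation of $F(t\mid X)$ is then at most $2L_Sh^\beta$.

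Given the data and the calibration centres, $\hat q_{b_k}$ depends only on $\tilde X$, so we may take $t=\hat q_{b_k}$. Conditional means minimize squared error. P1 therefore yields
$$\mathbb E\{F(\hat q_{b_k}\mid X)-F_{\tilde X}(\hat q_{b_k})\}^2\le4KL_S^2h^{2\beta},$$
which proves the last claim. ∎

*Proof of Proposition 7.* The upper bound is Theorem 4 with $K=1$. For the lower bound, take $k+1$ disjoint blocks $B$ of $m=\lfloor d/(k+1)\rfloor$ coordinates, and let $u(x)=\bigotimes_Bx_B/\|x_B\|$. Then $\|u\|=1$ and $\mathbb E[uu^\top]=m^{-k-1}I$, so $u$ is admissible for large $d$. By independence of the blocks and the law of large numbers,
$$\Gamma_n\ge\mathbb E\langle u(X),u(\tilde X)\rangle=\Bigl(\mathbb E\frac{\langle X_B,\tilde X_B\rangle}{\|X_B\|\,\|\tilde X_B\|}\Bigr)^{k+1}\longrightarrow\rho^{k+1}.\qquad∎$$

### B.3 Proof of Theorem 5

For $j\le d$, take $F(\cdot\mid x)=G_{\theta_j(x)}$, where $\theta_j(x)=\Phi(x_j)-1/2$ and $\Phi$ is the standard normal CDF. These laws have the stated regularity.

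Put $m_j=Q\theta_j(\tilde X)$ for the loss $\mathcal E$, and $m_j=\theta_j(X)$ for $\mathcal E_0$. In both cases, the loss under the $j$th law is $\mathbb E|G_{m_j}(\hat q)-\tau|$. The $m_j$ are i.i.d., symmetric and independent of the calibration covariates. Writing $\tilde X^{(j)}$ for the $j$th coordinate of the centre,
$$\mathbb E|m_j|\ge\mathbb E[\theta_j(X)\operatorname{sign}\tilde X^{(j)}]=\pi^{-1}\arcsin(\rho/\sqrt2)\ge1/6.$$

*Step 1: the weights are wrong for some coordinate.* We may assume $0\le\hat\tau\le2$. Put $q_j=\mathsf q(m_j)$, $v_j=q_j(1-q_j)$ and $s_j=\operatorname{sign}m_j$. Condition on the covariates, the centre and the randomness of the rule. The mean of the weighted CDF at $q_j$ exceeds $\hat\tau$ by
$$\delta_j=\tau-\hat\tau+v_j\Bigl\{\sum_i\omega_i\theta_j(X_i)-m_j\Bigr\}\in[-2,1].$$
Use $|\delta_j|\ge-s_j\delta_j$ and the fact that $\omega$ is a probability vector:
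$$\frac1d\sum_j|\delta_j|\ge\frac1d\sum_jv_j|m_j|-2\Bigl|\frac1d\sum_js_j\Bigr|-\max_{i\le2n}\frac1d\sum_js_jv_j\theta_j(X_i).$$
Given $(X,\tilde X)$, the terms of the last sum are independent, centred and bounded by $1/8$. By (8) and the sub-Gaussian maximal inequality,
$$\frac1d\sum_j\mathbb E|\delta_j|\ge\frac{2\alpha\tau}{27}-\frac2{\sqrt d}-\frac18\sqrt{\frac{2\log(2n)}d}.$$
If $\log(2n)\le cd$ with $c$ small enough, some $j$ has $\mathbb E|\delta_j|\ge\alpha\tau/27$.

*Step 2: from the weighted mean to the threshold.* Keep the same conditioning, and suppose $\delta_j\ne0$. Put $a=\frac23(\alpha\wedge\tau)$ and $t=q_j-a\delta_j/4\in[a/2,1-a/2]$. The densities are at most $3/2$. So the mean of the weighted CDF at $t$ lies strictly on the same side of $\hat\tau$ as it does at $q_j$.

Let $\Xi$ be the deviation of the weighted CDF at $t$ from its mean. It is a weighted sum of independent centred Bernoulli variables with parameters in $[a/4,1-a/4]$. Hence $\mathbb E\Xi^4\le C_\alpha(\mathbb E\Xi^2)^2$. By Hölder's inequality,
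$$(\mathbb E\Xi^2/C_\alpha)^{1/2}\le\mathbb E|\Xi|=2\,\mathbb E(\pm\Xi)_+\le2\{\mathbb E\Xi^2\;\mathbb P(\pm\Xi>0)\}^{1/2}.$$
Thus $\Xi$ has the sign of $\delta_j$ with probability at least $1/(4C_\alpha)$. On this event, $\hat q\le t$ if $\delta_j>0$, and $\hat q\ge t$ if $\delta_j<0$. In either case, $|G_{m_j}(\hat q)-\tau|\ge a|\delta_j|/8$. Take expectations and apply Step 1. ∎

### B.4 Proof of Theorem 6

Let $r(x)=F(\hat p(x)\mid x)-\tau$ and $\xi=\|\Pi r\|_2$. Write $P$ for expectation over a new observation, and $P_n$ for the average over the first half of the sample.

**Lemma 10.** $\mathbb E\xi\lesssim\sqrt{D\log n/n}$.

*Proof.* Since $\xi\le1$, we may assume $T:=\sqrt{n/(D\log n)}\ge1$. Put $\varphi_p(x,s)=\mathbf 1\{s\le p(x)\}-\tau$.

Optimality of $\hat p$ gives numbers $a_i\in[-\tau,\alpha]$ such that $\sum_{i\le n}a_ig(X_i)=0$ for all $g\in\mathcal P_k$. They equal $\varphi_{\hat p}(X_i,S_i)$ unless $S_i=\hat p(X_i)$. Almost surely there are at most $D$ such ties. Indeed, given the covariates, any $D+1$ scores are independent and atomless, so they avoid any fixed proper subspace.

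Let $g\in\mathcal P_k$ with $\|g\|_2\le1$, and let $g^T$ be $g$ clipped to $[-T,T]$. The preceding facts give
$$|P(rg)|\le P(|g|-T)_++|(P-P_n)(\varphi_{\hat p}g^T)|+DT/n+P_n(|g|-T)_+.$$
The first term is at most $1/(4T)$. By symmetrization and contraction, the supremum of the last term over $g$ has mean at most $1/(4T)+2\sqrt{D/n}$.

The functions $\varphi_pg^T$ are bounded by $T$ and have second moment at most one. They are products of members of two VC-subgraph classes of index $O(D)$, so their uniform covering numbers at radius $\eta T$ are at most $(C/\eta)^{CD}$. For such a class, [25, Corollary 5.1] gives
$$\mathbb E\sup_{p,g}|(P-P_n)(\varphi_pg^T)|\lesssim\sqrt{D\log(CT)/n}+DT\log(CT)/n.$$
All four terms are $O(\sqrt{D\log n/n})$, and $\xi=\sup_g|P(rg)|$. ∎

*Step 1: the conformal shift.* Put $\check r(x)=F(\hat p(x)+\hat t\mid x)-\tau$. The residual has a continuous law, so (7) gives $\mathbb E|P\check r|\le n^{-1/2}$. The difference $\check r-r$ has constant sign, and $|Pr|\le\xi$. Therefore
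$$\mathbb E\|\check r-r\|_1=\mathbb E|P\check r-Pr|\le n^{-1/2}+\mathbb E\xi.$$
It suffices to prove both claims for $r$.

*Step 2: coverage given the centre.* With $v=\operatorname{sign}Qr$, (11) gives
$$\int|Qr|\,d\nu=P(r\,\Pi Hv)+P\{r\,(I-\Pi)Hv\}\le\xi+\sqrt K\rho^{k+1}.$$
Lemma 10 proves the first claim.

*Step 3: two facts about polynomials.* By A2 and the density floor, $q$ is $\beta$-Hölder with constant $L_S/\kappa$. By [20, Theorem 1.1], every 1-Lipschitz function is within $C(k+1)^{-1/2}$ of $\mathcal P_k$ in $L^2(\mu)$. Using (12) with $\eta=(k+1)^{-1/2}$,
$$e:=\|q-\Pi q\|_2\lesssim\sqrt K(L_S/\kappa)(k+1)^{-\beta/2}.$$

The Carbery–Wright inequality [26, Theorem 8] states that $\mu\{|g|\le t\|g\|_{L^2(\mu)}\}\le Ckt^{1/k}$ for nonzero $g\in\mathcal P_k$. For $t=(2CKk)^{-k}$, this event has $P_X$-probability at most $1/2$. Hence $\|g\|_2\le M\|g\|_1$ on $\mathcal P_k$, where $M=2\sqrt K(2CKk)^k$.

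*Step 4: conditional coverage.* Put $\Delta=\hat p-q$, $a=\alpha\wedge\tau$ and $J=P(r\Delta)$. The functions $r$ and $\Delta$ have the same sign, and $(\kappa|\Delta|)\wedge a\le|r|\le\sigma|\Delta|$. Thus
$$\|r\|_2^2\le\sigma J,\qquad \|\Delta\|_1\le\|r\|_2/\kappa+J/a.$$
Writing $\Delta=(\hat p-\Pi q)+(\Pi q-q)$, we obtain
$$J\le M\xi\,\bigl(\|r\|_2/\kappa+J/a+e\bigr)+e\|r\|_2.$$
If $M\xi\le a/2$, absorb the term in $J$ and solve the resulting quadratic inequality. This gives $\|r\|_2\le3\sigma(e+M\xi/\kappa)$. Otherwise, $\|r\|_2\le1\le2M\xi/a$. Take expectations and apply Lemma 10. ∎
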